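# A Short Proof of Logarithmic Regret for Stable Spectrum Sharing over Interference Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $L$ cells that learn to share $S$ restless Markovian channels subject to an interference graph. Didi and Cohen proposed the SMILE algorithm for this problem and stated an explicit logarithmic bound on its regret against the stable allocation. We give a short, self-contained proof of that bound, with the same constants. One solution of the Poisson equation controls both estimation errors and transients. A pathwise argument then shows that the allocation becomes permanently correct, after which exploitation costs nothing.

The bound, like its original derivation, credits an exploring cell with its rate even in a collision. We show that the stated coefficient is false without this credit. Our proof covers that case too, with one summand deleted from the coefficient.

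**Index Terms:** Spectrum sharing, restless multi-armed bandits, stable matching, interference graphs, Poisson equation.

## I. Introduction

Cells in a wireless network can reuse a channel only if they do not interfere with each other. Stable matching offers a tractable way to assign channels under this constraint. For known mean rates, it was studied on complete interference graphs in [2] and on general graphs in [3].

When the rates are unknown restless Markov chains, the allocation has to be learned. Gafni and Cohen [4] treated the complete graph. Didi and Cohen [1] extended their approach to general graphs with the SMILE algorithm. The regret bound in [1, Theorem 1] is the subject of this paper.

The only proof we know of is the one in [1], which follows [4]. It controls the estimated exploration coefficients by a case analysis and a state-by-state use of Lezaud's inequality [5]. A second confidence-interval argument bounds the error probability of each exploitation phase. Transients are then bounded separately for each of three kinds of phase, using [6].

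### A. Main Results

**1) An elementary treatment of the Markov dependence:** A single function, built from mean hitting times, replaces the results of [5] and [6]. Concentration follows from it by $1-x\le e^{-x}$. We use only textbook facts about finite chains and do not assume reversibility.

**2) A pathwise regret analysis:** Concentration is used once, to show that one random variable has finite mean. We then show that a comparison between two arms, once settled, stays settled. No error probability or transient estimate is needed for individual exploitation phases. This gives the bound of [1], in a slightly stronger form.

**3) The role of collisions during exploration:** The analysis in [1] credits an exploring cell with the rate of the channel it samples, although the model there gives zero to every colliding cell. We prove the stated bound under the first convention and a corrected bound under the second. Section V shows that a correction is unavoidable.

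### B. Other Related Work

Joining observations at a common state goes back to the regenerative sampling of [7], and geometrically growing epochs were used in [8]. Discarding a random initial period of finite mean is already part of [1], [4]. We define that period through sample counts, so that it also governs the allocation.

Hoeffding inequalities for Markov chains were derived from the Poisson equation in [9] and from hitting times in [10]. Their variance proxies are quadratic in the relevant time scale, whereas the constants of SMILE call for a linear one. The sharp inequality of [11], recently given a short proof in [12], involves an operator norm, which for nonreversible chains is not determined by the eigenvalues.

Our ingredients are known. The eigenvalue formula for Kemeny's constant is classical [13], [14]. The expression of the Poisson solution through hitting times appears in [15]. The function $1+\theta h$ used below is a perturbed test function in the sense of [16]. We prove what we need from each.

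## II. Network Model and Problem Statement

### A. Network Model

There are $L$ cells and $S\ge2$ channels. Cell $\ell$ has a set $\mathcal N_\ell$ of $D_\ell$ neighbors in the interference graph. An *arm* is a pair $i=(\ell,s)$ of a cell and a channel.

The rate $r_i(t)$ of arm $i$ is an irreducible aperiodic Markov chain on a finite set $\mathcal R^i\subset[0,\infty)$. It has transition matrix $\mathsf P^i$, stationary law $\pi^i$ and stationary mean $\mu_i$. The chains are independent, have arbitrary initial laws, and move in every slot.

In a slot, each cell accesses at most one of its arms and observes its state. It earns that rate unless a neighbor uses the same channel. In such a collision it earns zero, except that a cell *exploring* arm $i$ is credited $\beta r_i(t)$, where $\beta\in\{0,1\}$ is fixed. The regret accounting of [1] corresponds to $\beta=1$, and its literal collision rule to $\beta=0$. The value of $\beta$ does not affect the algorithm.

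### B. Notation

As in [1], with extrema over all arms $i$ and states $x\in\mathcal R^i$, let

$$r_{\max}=\max x,\quad \overline R_{\max}=\max_i\sum_{x\in\mathcal R^i}x,\quad \mathcal C_{\max}=\max_i|\mathcal R^i|,$$

$$\pi_{\min}=\min\pi^i_x,\quad \hat\pi_{\max}=\max\{\pi^i_x,1-\pi^i_x\},\quad Q_{\max}=\max_i\frac{\sum_{x\in\mathcal R^i}x}{\min_x\pi^i_x}.$$

Let $M^i_{\max}$ be the largest mean hitting time between distinct states of arm $i$.

Let $\lambda_{\max}$ be the largest second eigenvalue of the matrices $\mathsf P^i$. We use only that $\lambda_{\max}<1$ and that $\operatorname{Re}\lambda\le\lambda_{\max}$ for every eigenvalue $\lambda\ne1$. Complex eigenvalues may therefore be measured by real part or by modulus. For a parameter $\epsilon>0$, set

$$\kappa=\frac{28\,\mathcal C_{\max}^2\overline R_{\max}^2\hat\pi_{\max}^2}{1-\lambda_{\max}},\qquad I=\frac{7\epsilon^2}{48(\overline R_{\max}+2)^2\kappa}.\tag{1}$$

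### C. Stable Multi-Matching Formulation

Two distinct arms *conflict* if they belong to the same cell, or to neighboring cells on the same channel. Preferences are strict: conflicting arms have different means.

**Definition 1.** Given values $m=(m_i)$, a set $A$ of arms is *$m$-stable* if no two of its arms conflict, and every $j\notin A$ conflicts with some $i\in A$ for which $m_i>m_j$.

An assignment $P$ of channels to cells is stable in the generalized Gale–Shapley sense of [1], [3] exactly when $A^*=\{(\ell,P(\ell))\}_\ell$ is $\mu$-stable. As in [1], such an assignment is assumed to exist. It is unique by Lemma 2 below.

### D. Objective

Let $x_\ell(u)$ be the earnings of cell $\ell$ in slot $u$, and let $\mu^*=\sum_\ell\mu_{\ell,P(\ell)}$. We wish to bound the regret

$$\mathcal R(t)=t\mu^*-\mathbb E\sum_{u=1}^t\sum_{\ell=1}^Lx_\ell(u).$$

## III. The SMILE Algorithm

We restate the algorithm of [1], with the phase lengths and sample counts used in its analysis. Each cell first takes one sample of each channel. The algorithm then runs in rounds $k=1,2,\dots$, each consisting of exploration, allocation and exploitation.

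### A. The Exploration Phase

Let $n_i(t)$ be the number of samples of arm $i$ after $t$ slots. The estimate $\hat r_i$ is the sample average, updated after each phase. As long as a cell has an arm with $n_i(t)<\tau_i(t)$, where $\tau_i$ is defined below, it runs an exploration phase on such an arm. The phase has two parts:

- In the *recovery epoch*, the cell accesses the arm until it sees the state of the last sample. These observations are not samples.
- In the *estimation epoch*, it takes $4^m$ consecutive samples, if this is the arm's $m$th phase. The sample count thus goes from $n$ to $4n+1$.

A cell with nothing to explore stays on its last assigned channel, if it has one. This is implicit in the accounting of [1]. Exploration in round $k$ ends at the first time $t_k$ at which no phase is running and

$$n_i(t_k)\ge\tau_i(t_k)\quad\text{for all }i.\tag{2}$$

*The exploration function.* Call two arms *rivals* at a given time in either of the following cases:

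- They belong to the same cell $\ell$, and at least one is among its $D_\ell+1$ best arms by current estimate.
- They collided in the latest allocation phase.

Let $\hat g_i(t)$ be the minimum of $|\hat r_i-\hat r_j|$ over the rivals $j$ of $i$. For a neighbor's arm, $\hat r_j$ is the value recorded at the collision. The row and column coefficients of [1] combine into

$$\tau_i(t)=\max\left\{\frac2I,\ \frac{4\kappa}{\max\{\Delta_{\min}^2,\ \hat g_i(t)^2-\epsilon\}}\right\}\log t,\tag{3}$$

where $\Delta_{\min}>0$ is a lower bound on $|\mu_i-\mu_j|$ for all pairs that can be rivals.

### B. The Allocation Phase

The arms are scanned in decreasing order of their estimates. Ties, here and above, are broken by a fixed order. An arm is accepted if it conflicts with no arm accepted earlier, and its cell is then assigned to its channel.

Suppose $(\ell,s)$ is rejected while $\ell$ is still unassigned. It then *collides* with each accepted arm $(q,s)$, $q\in\mathcal N_\ell$, and the two sides record each other's estimates. The phase takes at most two slots per arm, hence at most $2LS$ slots.

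Each neighbor blocks at most one channel. So an arm of cell $\ell$ that is accepted, or that collides, is among that cell's $D_\ell+1$ best.

For the scan run on the true means, let $\mathcal V_{\ell,s}$ be the set of cells that collide with $\ell$ on $s$. Let $\mathcal S_\ell$ be the $D_\ell+1$ truly best channels of $\ell$, or all channels if $S\le D_\ell$. Then $\mathcal V_{\ell,s}=\emptyset$ for $s\notin\mathcal S_\ell$.

The analysis in [1] treats these sets as fixed, although the cells learn them. We cover both readings. The *learned-set version* is the one described above. In the *fixed-set version*, the cells use $\mathcal S_\ell$ and $\mathcal V_{\ell,s}$ throughout, so $\Delta_{\min}$ need only bound the gaps between these fixed rivals.

### C. The Exploitation Phase

In round $k$, the cells transmit on their assigned channels for $2\cdot4^{k-1}$ slots. In particular, $t_k\ge4^{k-2}$.

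## IV. Theoretical Regret Analysis

For $i=(\ell,s)$, let $\gamma_i$ be the least of the gaps $|\mu_{\ell,s}-\mu_{\ell,p}|$ for $p\ne s$ and $|\mu_{\ell,s}-\mu_{q,s}|$ for $q\in\mathcal V_{\ell,s}$. Define

$$\mathcal E_i=\max\left\{\frac2I,\ \frac{4\kappa}{\max\{\Delta_{\min}^2,\ \gamma_i^2-2\epsilon\}}\right\},$$

$$w_i=\mu_{\ell,P(\ell)}+\sum_{q\in P^{-1}(s)\cap\mathcal N_\ell}\mu_{q,s}-\beta\mu_{\ell,s}.\tag{4}$$

This $\mathcal E_i$ is the coefficient $\mathcal E_{\ell,s}$ of [1], whose two cases correspond to the inner maximum. Stability of $P$ gives $w_i\ge0$.

**Theorem 1.** *For either version of SMILE and either value of $\beta$,*

$$\mathcal R(t)\le4\sum_i\mathcal E_iw_i\log t+\frac{2LS\mu^*}{\pi_{\min}}\log_4t+O(\log\log t).\tag{5}$$

*Consequently, with $\nu_i(t)=\lfloor\log_4(3\mathcal E_i\log t+1)\rfloor+1$,*

$$\begin{aligned}\mathcal R(t)\le{}&\big(Q_{\max}+2LSQ_{\max}+2LS\mu^*\big)\sum_i\nu_i(t)\\&+\sum_i\big(4\mathcal E_i\log t+1+M^i_{\max}\nu_i(t)\big)\,w_i\\&+\Big(LQ_{\max}+LS\big(\max_\ell D_\ell+1\big)\frac{4\mathcal C_{\max}}{\pi_{\min}}\mu^*\Big)\Big\lceil\log_4\Big(\frac32t+1\Big)\Big\rceil+O(1).\end{aligned}\tag{6}$$

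For $\beta=1$, inequality (6) is term for term the bound of [1, Theorem 1]. As there, the implied constants depend on the instance and the parameters, but not on $t$. We make no attempt to keep them small. The Appendix contains the proof.

## V. An Example with Colliding Explorers

We show that the bound stated in [1] can fail if colliding explorers earn nothing.

Take two neighboring cells and five channels, with ten distinct constant rates in $[1,1.01]$. Any $\lambda_{\max}<1$ is then admissible. Let channel $\ell$ be the best channel of cell $\ell$, so that $P(\ell)=\ell$. For small $\epsilon$, every $\mathcal E_i$ equals $\mathcal E=2/I$ and every $\tau_i(t)$ equals $\mathcal E\log t$.

Let each cell explore its lowest-numbered eligible channel first. The two cells then follow the same schedule, so every sampling slot is a collision and loses at least $2$. No slot has negative loss. By (2),

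$$\mathcal R(t_k)\ge10\,\mathcal E\log t_k.$$

The weights in [1], given by (4) with $\beta=1$, sum to at most $2(1.02+3\cdot0.01)=2.1$. The bound stated there is therefore at most $(8.4\,\mathcal E+c_0)\log t+O(\log\log t)$, with $c_0$ independent of $\epsilon$. Since $\mathcal E\to\infty$ as $\epsilon\to0$, it fails at $t=t_k$ for small $\epsilon$ and large $k$.

## VI. Conclusion

The regret bound for SMILE follows from one Poisson equation and the permanence of settled comparisons. The argument applies to nonreversible chains and to collision sets learned online. The constants of [1] hold under the accounting used there. If exploring cells also lose their rate in collisions, the bound holds once the summand $-\mu_{\ell,s}$ is deleted.

## VII. Appendix

This appendix proves Theorem 1. The letter $c$ denotes a constant that may change from line to line but does not depend on time, round or sample path.

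**Lemma 1.** *Fix an arm $i$ and let $H=\kappa/(28r_{\max})$.*

*(a) Let $J\subseteq\{1,\dots,t\}$ be a random union of at most $m$ intervals, where $m$ is deterministic. If the event $\{u\in J\}$ is determined before slot $u$ for every $u$, then*

$$\Big|\mathbb E\sum_{u\in J}(r_i(u)-\mu_i)\Big|\le mH.$$

*(b) For every Markov chain $(Y_n)$ with matrix $\mathsf P^i$ and every $a>0$,*

$$\Pr\Big(\Big|\frac{Y_1+\dots+Y_n}{n}-\mu_i\Big|\ge a\Big)\le3e^{-7na^2/\kappa}.$$

*Proof.* Drop the index $i$. Let $M_{x,y}$ be the mean hitting time of $y$ from $x$, with $M_{y,y}=0$, and put $G_{x,y}=\pi_yM_{x,y}$. Conditioning on the first step, and using that the mean return time to $y$ is $1/\pi_y$, gives

$$(\mathrm{Id}-\mathsf P)G=\mathbf 1\pi-\mathrm{Id}.\tag{7}$$

Hence $G\mathbf 1$ is fixed by $\mathsf P$, and so equals $K\mathbf 1$ for a constant $K$. Modulo constant vectors, (7) says that $G=-(\mathrm{Id}-\mathsf P)^{-1}$. Since $G$ has trace zero,

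$$K=\sum_{\lambda\ne1}\frac1{1-\lambda}\le\frac{\mathcal C_{\max}-1}{1-\lambda_{\max}}\le\frac{\kappa}{28r_{\max}^2},$$

where the sum is over eigenvalues of $\mathsf P$ with multiplicity. The first inequality uses $\operatorname{Re}(1/z)\le1/\operatorname{Re}z$ for $\operatorname{Re}z>0$. The second uses $\mathcal C_{\max}^2\ge4(\mathcal C_{\max}-1)$, $\hat\pi_{\max}\ge\frac12$ and $\overline R_{\max}\ge r_{\max}$.

Put $f(x)=x-\mu$ and $h(x)=\sum_yG_{x,y}(r_{\max}-y)$. By (7) and the bound on $K$,

$$h-\mathsf Ph=f,\qquad0\le h\le H.\tag{8}$$

(a) By the Markov property, the expectation equals $\mathbb E\sum_{u\in J}[h(r(u))-h(r(u+1))]$. This sum telescopes on each interval.

(b) We may assume $a\le r_{\max}$. Let $\theta=14a/\kappa$ and $g=1+\theta h$, so that $1\le g\le\frac32$. By (8), $\mathsf Pg=g-\theta f\le ge^{-\theta f/g}$. Since $|fh|\le\kappa/28$,

$$e^{\theta f}\,\mathsf Pg\le g\,e^{\theta^2fh/g}\le g\,e^{\theta^2\kappa/28}=g\,e^{7a^2/\kappa}.$$

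Applying this $n$ times gives

$$\mathbb E\big[e^{\theta(f(Y_1)+\dots+f(Y_n))}g(Y_{n+1})\big]\le\tfrac32e^{7na^2/\kappa}.$$

By Markov's inequality, the upper tail is at most $\frac32e^{7na^2/\kappa-\theta na}=\frac32e^{-7na^2/\kappa}$. For the lower tail, replace $(f,h)$ by $(-f,H-h)$, which also satisfies (8). ∎

**Lemma 2.** *If $A$ is $m$-stable, then the scan run on $m$ returns $A$.*

*Proof.* Use induction along the scan. An arm of $A$ is accepted, because only arms of $A$ were accepted before it. Any other arm is rejected, because it conflicts with an earlier arm of $A$. ∎

**Lemma 3.** *Each arm begins $O(\log\log t)$ exploration phases by time $t$, uniformly over sample paths. The number $\rho(t)$ of recovery slots up to time $t$, summed over arms, has mean $O(\log\log t)$. For all $k$,*

$$\min\{t_k,t\}\le c\,(4^k+\rho(t)).\tag{9}$$

*Proof.* A phase begun at time $u$ ends with at most $4\tau_i(u)+1$ samples, and $\tau_i(u)\le c\log u$ by (3). Hence $n_i(t)\le1+c\log t$. Each phase at least quadruples the sample count, which proves the first claim. Given the past, a recovery epoch has mean length at most $1+M^i_{\max}$, which proves the second.

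Let $v=\min\{t_k,t\}$. In each of the first $v$ slots, either some cell is recovering or sampling, or an allocation or exploitation phase of a round before $k$ is running. Thus $v\le\rho(t)+c\log v+c\,4^k$. Since $c\log v-v/2$ is bounded above, (9) follows. ∎

By (9), $\Pr(t_k>t)\to0$ as $t\to\infty$. So almost surely every $t_k$ is finite, and by (2) every arm is sampled infinitely often.

The slot preceding any sample but the first is a stopping time at which the arm's state equals its previous sample. By the strong Markov property, the samples of arm $i$ form a Markov chain with matrix $\mathsf P^i$.

**Definition 2.** Let $\mathcal D$ consist of $a_0=\epsilon/(4r_{\max})$ and the numbers $|\mu_i-\mu_j|/2$ for conflicting arms $i,j$. For $a\in\mathcal D$, let $N(a)$ be the supremum of those $n$ for which the first $n$ samples of some arm have an average at distance at least $a$ from its mean. Take $N(a)=0$ if there is no such $n$. Set

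$$T=\max_{a\in\mathcal D}e^{2a^2N(a)/\kappa}.$$

Lemma 1(b) gives

$$\mathbb ET\le\sum_{a\in\mathcal D}\Big(1+3LS\sum_{n\ge1}e^{-5na^2/\kappa}\Big)<\infty.\tag{10}$$

This is our only use of concentration. The next lemma is a statement about individual sample paths.

**Lemma 4.** *There are rounds $k_1,k_2$, with $4^{k_1}\le cT$ and $k_2\le c(1+\log T)$, such that:*

*(a) every allocation phase from round $k_1$ on returns $A^*$;*

*(b) in all rounds after $k_2$, we have $\tau_i(u)\le\mathcal E_i\log u$ for every arm $i$.*

*Proof.* If $t_k>T$ and $a\in\mathcal D$, then $\kappa\log t_k/(2a^2)>N(a)$. Therefore

$$n_i(t_k)\ge\frac{\kappa\log t_k}{2a^2}\quad\Longrightarrow\quad|\hat r_i-\mu_i|<a\ \text{ from time }t_k\text{ on}.\tag{11}$$

Let $k_0$ be the least $k$ with $4^{k-2}>T$, so that $t_{k_0}>T$ and $4^{k_0}\le64T$. By (1), $2/I\ge\kappa/(2a_0^2)$. By (2) and (11), every estimate used after round $k_0$, current or recorded, is within $a_0$ of its mean.

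A gap $\hat d$ computed from such estimates is within $2a_0$ of the true gap $d$. Both lie in $[0,r_{\max}]$, so

$$|\hat d^{\,2}-d^2|\le2a_0\cdot2r_{\max}=\epsilon.\tag{12}$$

Now let $i,j$ be rivals at time $t_k$, where $k>k_0$, and let $d=|\mu_i-\mu_j|\ge\Delta_{\min}$. By (12), $\hat g_i^2-\epsilon\le d^2$ and $\hat g_j^2-\epsilon\le d^2$. By (2) and (3), both arms have at least $4\kappa\log t_k/d^2$ samples. Applying (11) with $a=d/2$ shows that the pair is *settled*: from $t_k$ on, its estimates are strictly ordered in the same way as its means.

We first treat the learned-set version.

(a) In each round $k>k_0$, pair every rejected arm with an earlier accepted arm. Use the accepted arm of its own cell if that cell was already assigned, and otherwise an arm with which it collided. The two are rivals at $t_k$ in the first case and at $t_{k+1}$ in the second. Either way, they are settled by $t_{k+1}$.

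There are fewer than $(LS)^2$ pairs of arms. So some round $k_1$ with $k_0<k_1\le k_0+(LS)^2$ uses only pairs already used in rounds $k_0+1,\dots,k_1-1$. These pairs are all settled by $t_{k_1}$. The output of round $k_1$ is therefore stable for $\mu$ and for all later estimates. By Lemma 2, it equals $A^*$, and so does every later output.

(b) We have $\max_aN(a)\le c\log T$, while $n_i(t_k)\ge(2/I)(k-2)\log4$. So for some $k_2\le c(1+\log T)$, all sample counts at $t_{k_2}$ exceed $\max_aN(a)$. From then on, all estimates are within $a_0$ of their means and order every conflicting pair correctly.

The scan then returns $A^*$. A rejected arm $(\ell,s)$ collides with a neighbor's accepted arm $(q,s)$ exactly when it is scanned after $(q,s)$ and before $(\ell,P(\ell))$. Both comparisons are between conflicting arms, so the collision sets are the $\mathcal V_{\ell,s}$. After round $k_2$, (12) thus gives $\hat g_i^2-\epsilon\ge\gamma_i^2-2\epsilon$, which proves (b).

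In the fixed-set version, the least true gap from $i$ to a rival is at least $\gamma_i$ from the start, so (12) gives (b) with $k_2=k_0$. All rivals are settled at $t_{k_0+1}$, and they include the pairs formed as in (a) from the scan on $\mu$. From then on $A^*$ is stable for the estimates, so (a) holds with $k_1=k_0+1$. ∎

We now compare SMILE with the allocation $P$ on the same sample path. Put

$$\Lambda(u)=\sum_\ell\big(r_{\ell,P(\ell)}(u)-x_\ell(u)\big).$$

Lemma 1(a) with $J=\{1,\dots,t\}$ gives $\mathcal R(t)=\mathbb E\sum_{u\le t}\Lambda(u)+O(1)$.

Let $J_i$ be the set of slots up to $t$ that lie in exploration phases of arm $i$. Let $J_A$ be the set of allocation slots up to $t$. Let $W_i(u)$ be the expression (4) with each mean replaced by the corresponding rate in slot $u$. We claim that for every $u\le t$,

$$\Lambda(u)\le\sum_i\mathbf 1\{u\in J_i\}W_i(u)+\frac{\mu^*}{\pi_{\min}}\mathbf 1\{u\in J_A\}+c\,\mathbf 1\{u\le t_{k_1}\}.\tag{13}$$

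There are three cases.

- If $u\le t_{k_1}$, the claim holds because all rates are bounded.
- If $u\in J_A$, no cell is exploring, and the claim follows from $r_i(u)\le\mu_i/\pi_{\min}$.
- Otherwise, by Lemma 4(a), each non-exploring cell $q$ uses $P(q)$. It earns its full rate unless a neighbor is exploring that channel. A cell exploring arm $i$ earns at least $\beta r_i(u)$. The first sum in (13) covers all the resulting losses.

It remains to sum the three terms of (13).

### A. Regret in the Exploration Phases

Consider a phase of arm $i$ begun at time $u\le t$. If it belongs to a round after $k_2$, then $\tau_i(u)\le\mathcal E_i\log t$. Otherwise, by (9),

$$\tau_i(u)\le c\log\min\{t_{k_2},t\}\le c\,(k_2+\rho(t)).$$

The phase ends with at most $4\tau_i(u)+1$ samples. Hence

$$|J_i|\le n_i(t)+\rho(t)\le4\mathcal E_i\log t+c\,(k_2+\rho(t)).$$

By (10), $\mathbb Ek_2<\infty$. By Lemma 3, $J_i$ is a union of $O(\log\log t)$ intervals. Applying Lemma 1(a) to each rate in $W_i$, and using $w_i\ge0$, we get

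$$\mathbb E\sum_{u\in J_i}W_i(u)\le w_i\,\mathbb E|J_i|+O(\log\log t)\le4\mathcal E_iw_i\log t+O(\log\log t).$$

### B. Regret in the Allocation Phases

Since $t_k\ge4^{k-2}$, at most $\log_4t+2$ allocation phases begin by time $t$. The second term of (13) therefore contributes at most $(2LS\mu^*/\pi_{\min})(\log_4t+2)$.

### C. Regret in the Exploitation Phases

Exploitation slots enter (13) only through its last term. By (9), (10) and Lemma 4, that term contributes

$$c\,\mathbb E\min\{t_{k_1},t\}\le c\,\big(\mathbb ET+\mathbb E\rho(t)\big)=O(\log\log t).$$

Adding the three contributions proves (5).

The explicit terms of (6) are nonnegative. Their sum exceeds the first two terms of (5) by at least $LQ_{\max}\log_4t$. This excess absorbs the $O(\log\log t)$ remainder up to an additive constant, which proves (6). ∎
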